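# The price of certification in masking diffusion: Unmasking growth complexity as the limit of verifiable schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wainwright's unmasking growth complexity (UGC) yields schedules for masking diffusion whose Kullback–Leibler (KL) error can be certified from data. These schedules are near-optimal for the error of the whole reveal path, which only upper bounds the error of the output. We show that this benchmark can be extremely loose, and yet cannot be improved in the worst case by any subexponential certificate. Over a 32-letter alphabet in dimension $d$, every certification procedure using $2^{cd}$ samples and exact denoiser evaluations must prescribe $\Omega(d)$ rounds for some target that the standard sampler generates in $O(1)$ rounds. Both the factor $d$ and the exponent of the budget have the largest possible order. On such targets, the smallest error certifiable for $N$ fixed-cardinality rounds is $(1+o(1))\mathsf P_{\rm UGC}/(2N)$, where $\mathsf P_{\rm UGC}$ is the fine-partition complexity and $\log d\ll N\ll d/\log d$. Under a standard cryptographic assumption, the lower bound on rounds persists for polynomial-time procedures that are given a circuit for the denoiser.

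## 1 Introduction

Sampling a long vector of dependent symbols is a basic task in statistics and generative modeling. Masking diffusion [Aus+21, Sah+24] begins with a blank vector and fills in several randomly chosen coordinates per round, each from its conditional law given what is already visible. Dependence within a round is lost. A user therefore needs a schedule with few rounds, together with evidence that it is accurate.

Wainwright [Wai26] supplies both. He bounds the KL error by increments of the unmasking growth complexity, estimates these increments from samples, and optimizes the resulting certificate. The optimality is relative to the error of the *reveal path*, which records the round in which each coordinate was drawn. A user sees only the completed vector, whose error can be smaller.

### 1.1 Overview

This distinction raises two questions.

> **Q1:** Can a certified schedule be nearly as short as the best schedule for the output error?
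>
> **Q2:** For a given number of rounds, how far below the UGC bound can a certificate go?

Theorem 1 answers **Q1** negatively. Even with exact denoisers and exponentially many queries, a certified schedule can be forced to lose a factor of order $d$. Revealing one coordinate at a time loses no more than this.

Theorem 2 answers **Q2** with a sharp constant. There are targets that can be sampled accurately in a bounded number of rounds, on which the best certifiable error is the fine-partition value of [Wai26]. That quantity was derived by optimizing one particular upper bound, but on these targets it is the limit of all subexponential certificates.

### 1.2 Related work

The path error was expressed through an information profile by Chen, Cong and Li [CCL25] and by Lavenant and Zanella [LZ25]. Related bounds and schedule optimization appear in [DHW26, SZ26, Wai26]. The closest lower bound is in [CCL25], where codes of unknown dimension prevent a sampler with few oracle calls from competing with the best schedule. Polynomially many preliminary queries suffice to estimate the information profile, so a lower bound at our budget must hide something other than that profile. The query bounds of [XP26, CW26] concern the cost of producing a sample from an approximate oracle, and are polynomial in $d$.

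Path and output errors are known to differ. For the balanced slice, Wu [Wu26] shows that they require $\Theta(\log^2d)$ and $\Theta(\log\log d)$ rounds, respectively. Li, Jin and Wei [LJW26] use a hidden mixture to show that a random choice among four three-round schedules can beat every deterministic three-round rule. Both papers treat known targets, whereas we ask whether such gains can be verified for an unknown target.

The random order is essential to our results. For a fixed order, the target and output likelihoods can both be evaluated, so their total variation distance is easy to estimate [CR14].

Our construction borrows codes of varying dimension from [CCL25]. It also uses coset coding [OW84], list decoding from erasures [Gur03], the second-moment proof of the leftover hash lemma [ILL89], and small-range functions [Zha12]. One layer combines the tribes function [BL85] with the freezing phenomenon of the random energy model [Der81].

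## 2 Overview: path error, output error and certification

### 2.1 Unmasking samplers

Let $Z\sim P$ take values in $\mathcal A^d$. For an assignment $x$ to a set $S\subseteq[d]$, write $P(x)=\mathbb P(Z_S=x)$, and call $x$ *possible* if $P(x)>0$. The *denoiser* at a possible $x$ is the list of the laws of $Z_i$ given $Z_S=x$, for all $i\notin S$.

A *grid* is a sequence $\mathbf s=(0=s_0<\dots<s_N=d)$ of integers. The fixed-cardinality sampler draws a uniform permutation $\sigma$ and sets $S_j=\{\sigma(1),\dots,\sigma(j)\}$. In round $n$, it fills the coordinates in $S_{s_n}\setminus S_{s_{n-1}}$ independently from the denoiser at the current state. At an impossible state it may fill them arbitrarily. We denote its output law by $Q_{\mathbf s}$.

A *schedule* is a random grid independent of $\sigma$, and its *cost* is its expected number of rounds. The Bernoulli sampler with times $0=t_0<\dots<t_N=1$ is a special case: its grid counts how many of $d$ independent uniform variables lie below each $t_n$. Serial initialization and completion, as in [Wai26], are counted as rounds of size one.

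### 2.2 Path error and fine-partition complexity

Define $\mathsf f_j=\mathbb E_\sigma\operatorname{Ent}(Z_{\sigma(j+1)}\mid Z_{S_j})$ for $0\le j<d$. It is shown in [CCL25, LZ25] that

$$
D_{\rm KL}(P\|Q_{\mathbf s})\le\Gamma(\mathbf s):=\sum_{n=0}^{N-1}\ \sum_{j=s_n}^{s_{n+1}-1}(\mathsf f_{s_n}-\mathsf f_j).\tag{1}
$$

We call $\Gamma$ the *path error*. The unmasking gain and fine-partition complexity of [Wai26] can be written as

$$
\mathsf h(t)=d\sum_{j=0}^{d-1}\binom{d-1}{j}t^j(1-t)^{d-1-j}(\mathsf f_0-\mathsf f_j),\qquad
\mathsf P_{\rm UGC}=\Big(\int_{1/d}^{1-1/d}\sqrt{\mathsf h'(t)}\,dt\Big)^2.\tag{2}
$$

In log-reveal-odds coordinates, the last integral is that of the square root of the UGC density. Theorem 3 of [Wai26] shows that the optimal Bernoulli path error on $[1/d,1-1/d]$ is $\mathsf P_{\rm UGC}/(2N)+o(1/N)$ as $N\to\infty$ with $d$ fixed.

### 2.3 Certifiers

A *query* requests a sample from $P$, an exact probability $P(x)$, or the exact denoiser at $x$. An impossible $x$ is reported as such. A *certifier* makes adaptive queries, with unlimited computation, and returns a schedule and a number $\widehat\varepsilon$. It is *valid* if, for every target, the output law $Q$ of that schedule satisfies

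$$
D_{\rm KL}(P\|Q)\le\widehat\varepsilon\qquad\text{with probability at least }1-\eta.
$$

Throughout, $|\mathcal A|=32$, and $\varepsilon\in(0,1/4]$ and $\eta\in(0,1)$ are fixed. Asymptotic notation refers to $d\to\infty$, and all statements are for sufficiently large $d$. We set $\tau=10^{-3}$ and $c=\tau^2/400$.

## 3 Limits of certification

### 3.1 Certifying a prescribed accuracy

**Theorem 1.** *Consider a valid certifier that makes at most $2^{cd}$ queries and always reports $\widehat\varepsilon\le\varepsilon$. There is a target with the following properties.*

*(a) A grid with at most $4\log_2(1/\varepsilon)+28$ rounds has output KL error at most $\varepsilon$. So does a Bernoulli schedule with $O(\sqrt d)$ rounds.*

*(b) With probability at least $1-\eta-o(1)$, the certifier returns a schedule of cost at least $cd$.*

See Section 5.1 for the proof.

The serial grid is exact and has cost $d$, while $32^d$ queries determine $P$ completely. Hence the linear cost and the linear exponent are both optimal up to constants. The schedules in part (a) depend only on $d$ and $\varepsilon$, so the difficulty lies entirely in verifying them.

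### 3.2 The fine-partition limit as the certifiable error

Let $\varphi$ be any continuous, strictly positive probability density on $[0,1]$, and set $\Phi=(\int_0^1\sqrt\varphi)^2$. It specifies the limiting shape of $\mathsf h'$ on a fixed interval of reveal times.

**Theorem 2.** *Suppose that $N/\log d\to\infty$ and $N\log d/d\to0$. There is a family $\mathcal F_d$ of targets, each satisfying Theorem 1(a) and $\mathsf P_{\rm UGC}=(2\tau^2\Phi\log2+o(1))\,d$, for which the following claims hold among valid certifiers that return grids with at most $N$ rounds.*

*(a) For every certifier making at most $2^{cd}$ queries, there is a member of $\mathcal F_d$ on which*

$$
\widehat\varepsilon\ge(1-o(1))\frac{\mathsf P_{\rm UGC}}{2N}\qquad\text{with probability at least }1-\eta-o(1).
$$

*(b) Some certifier making $O(d^3\log d)$ queries reports $\widehat\varepsilon\le(1+o(1))\mathsf P_{\rm UGC}/(2N)$ with probability $1-o(1)$ on every member of $\mathcal F_d$.*

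See Section 5.1 for the proof.

Part (b) is the usual plug-in estimate of the path error. By part (a), an exponential budget does not improve even its leading constant. This certified error diverges, although the best output error is at most $\varepsilon$.

### 3.3 Denoisers given as circuits

A user may be able to inspect the denoiser as well as query it. Let the *lossiness problem* be that of deciding whether a circuit $f:\{0,1\}^n\to\{0,1\}^n$ is a permutation or takes at most $2^n/100$ values, given that one of these holds.

**Corollary 1.** *Let $\eta\le1/4$. Suppose that a polynomial-time certifier, given a circuit for the exact denoiser, is valid with $\widehat\varepsilon\le\varepsilon$. Suppose also that it returns a schedule of cost below $cd$ with probability at least $3/4$ whenever Theorem 1(a) holds. Then the lossiness problem has a randomized polynomial-time algorithm.*

See Section 5.1 for the proof.

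Such an algorithm would break the phi-hiding assumption [CMS99]. Under that assumption, RSA maps that are permutations cannot be distinguished from those whose large prime exponent divides the group order [KOS10]. Extending an RSA map by the identity to all strings of the modulus length, and taking eight parallel copies, gives an instance of the lossiness problem.

## 4 Two ensembles with the same geometry

### 4.1 Construction

**Codes:** Set

$$
\kappa=\lfloor2\tau^2d\rfloor,\qquad k_0=4\kappa,\qquad k_1=\lfloor\tau d/2\rfloor,\qquad k_2=\lfloor3\tau d/4\rfloor.
$$

Let $\mathbf A$ be a uniformly random $k_2\times d$ matrix over $\mathbb F_2$, and let $a_i^k$ consist of the first $k$ entries of its $i$th column. A message $u\in\mathbb F_2^k$ has codeword $\operatorname{enc}(u)=(\langle u,a_i^k\rangle)_{i\le d}$.

Write $\operatorname{span}_k(S)$ and $\operatorname{rk}_k(S)$ for the span and rank of $(a_i^k)_{i\in S}$. Call $S$ *$k$-independent* if this rank is $|S|$, and *$k$-spanning* if it is $k$. For fixed $S$, counting null vectors gives

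$$
\mathbb E\,2^{|S|-\operatorname{rk}_k(S)}\le1+2^{|S|-k},\qquad \mathbb E\,2^{k-\operatorname{rk}_k(S)}\le1+2^{k-|S|}.\tag{3}
$$

In particular, independence fails with probability at most $2^{|S|-k}$, and spanning fails with probability at most $2^{k-|S|}$.

With $\ell=\tau^{-2}$, call $\mathbf A$ *regular* if:

- the set $[d]$ is $k_2$-spanning;
- every set of size at most $2k_0$ is $k_1$-independent;
- every set $S$ of size $2k_0$ has $\operatorname{rk}_{k_0}(S)>k_0-\ell$.

Regularity has probability $1-o(1)$. The first condition follows from (3). For the second, there are at most $(ed/2k_0)^{2k_0}\le2^{0.3\tau d}$ nonempty sets to consider, and the vectors of each sum to zero with probability $2^{-k_1}$. For the third, a union bound over $S$ and over $\ell$ independent messages whose codewords vanish on $S$ gives failure probability at most $2^{d-k_0\ell}$.

**A random dimension:** Let $\mathcal W=\{k_1+\kappa+1,\dots,k_1+2\kappa\}$. Fix a map $\mathsf D:\mathbb F_2^{k_0}\to\mathcal W$ whose law $\nu$ at a uniform input satisfies

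$$
\nu(k_1+\kappa+j)=\kappa^{-1}\{\varphi(j/\kappa)+o(1)\}\quad\text{uniformly in }j.
$$

For Theorem 1 and Corollary 1, take $\varphi\equiv1$ and define $\mathsf D$ by reading its input as an integer modulo $\kappa$.

**A planted-block law:** Set

$$
p=2^{-4/\tau},\quad J=160/\tau,\quad m=\Big\lfloor\frac{\log d}{8\tau}\Big\rfloor,\quad \varsigma=(1-\tau+\tau p)^m,\quad M=\Big\lceil\frac{\log m}{\varsigma}\Big\rceil .
$$

Then $e^{\tau m/2}\le M\le e^{2\tau m}\le d^{1/4}$. Fix $J$ disjoint groups of coordinates, each made of $M$ disjoint blocks of size $m$, and let $\mathcal T$ be their union.

Let $\beta=\operatorname{Ber}(p)^{\otimes d}$. To draw from the law $\pi$, draw from $\beta$, choose one block uniformly and independently in each group, and set the chosen blocks to all ones. Write $\lambda(y_S)=\pi(y_S)/\beta(y_S)$, and note that $\lambda\le p^{-Jm}=d^{O(1)}$.

**The target:** Identify $\mathcal A$ with $\{0,1\}^5$, so that a word has five binary layers. Fix a function $G:\mathbb F_2^{k_0}\to\mathbb F_2^{2\kappa}$. Draw independent uniform messages $u,\xi\in\mathbb F_2^{k_0}$, $g\in\mathbb F_2^{k_1}$, $\theta\in\mathbb F_2^{2\kappa}$ and $v\in\mathbb F_2^{k_2}$. Let $[g,\theta]_D$ denote the first $D$ bits of the concatenation. The following table defines two laws, with all remaining draws independent.

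| Layer | Bulk law $P_0$ | Guide law $P_1$ |
|---|---|---|
| label | $\operatorname{enc}(u)$ | $\operatorname{enc}(u)$ |
| key | uniform | $\operatorname{enc}(\xi)$ |
| payload | $\operatorname{enc}([g,\theta]_{\mathsf D(u)})$ | $\operatorname{enc}([g,G(\xi)]_{\mathsf D(u)})$ |
| fuse | uniform | $\operatorname{enc}(v)$ |
| trigger | $\pi$ | $\beta$ |

The target is

$$
P=(1-d^{-3})P_0+d^{-3}P_1.
$$

### 4.2 Why the construction works

The following description is only for orientation.

Under the bulk, the payload becomes determined after about $\mathsf D(u)$ reveals, and a round that jumps over this point spoils it. Since $\mathsf D(u)$ has $\Theta(d)$ possible values, the bulk needs $\Theta(d)$ rounds.

A large first round, however, leaves a trigger that is very unlikely under $\pi$. The posterior therefore moves to the guide, despite its tiny weight. Under the guide, the payload becomes determined at the fixed time $k_1$, so one round can safely cross all of $\mathcal W$. That round also violates the fuse, which eliminates the guide. The bulk then completes the word and fills the rest of the key with noise.

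The output does not show which coordinates were revealed early, and as a result the key is lost. What remains of the guide is $G(\xi)$. The output is nearly correct if $G$ is random, and far from correct if $G$ has small range.

### 4.3 Properties of the ensembles

Let $\omega(x)$ denote the posterior probability of the bulk at a possible state $x$.

**Lemma 1.** *Let $\mathbf A$ be regular, and let $x$ be an assignment to $S$ with trigger layer $y_S$.*

*(a) If $|S|\le2k_0$, the payload on $S$ is uniform and independent of the other layers. The probability $P(x)$ does not depend on $G$, and is unchanged when $\operatorname{enc}(u')$, for any $u'\in\mathbb F_2^{k_0}$, is added to the label.*

*(b) If $P_1(x)>0$, and either $|S|\le2k_0$ or $S$ is $k_0$-spanning, then $\omega(x)\le d^3\,2^{-(|S|-k_0)_+}\lambda(y_S)$.*

*(c) Every query can be answered exactly from at most $2^\ell$ values of $G$.*

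See Section 5.2 for the proof.

Call a random $G$ *pairwise uniform* if it is independent of $\mathbf A$ and $(G(\xi),G(\xi'))$ is uniform whenever $\xi\ne\xi'$.

**Proposition 1.** *If $G$ is pairwise uniform, then $P$ satisfies Theorem 1(a) with probability $1-o(1)$.*

See Section 5.3 for the proof.

Let $\mathcal R_G$ be the set of $\kappa$-bit prefixes of values of $G$, and put $\varrho(G)=2^{-\kappa}|\mathcal R_G|$.

**Proposition 2.** *With probability at least $0.9$, the matrix $\mathbf A$ is regular and the following claims hold for every $G$.*

*(a) If $\varphi\equiv1$ and $\varrho(G)\le1/100$, every schedule of cost at most $cd$ has $\operatorname{TV}(P,Q)\ge1/2$, and hence $D_{\rm KL}(P\|Q)\ge1/2$.*

*(b) If $\varrho(G)\le2^{-\kappa/2}$ and $N$ is as in Theorem 2, every grid with at most $N$ rounds has $D_{\rm KL}(P\|Q_{\mathbf s})\ge(1-o(1))\kappa\Phi\log2/(2N)$.*

See Section 5.4 for the proof.

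**Proposition 3.** *With probability $1-o(1)$ over $\mathbf A$, uniformly in $G$, we have $\mathsf P_{\rm UGC}=(1+o(1))\kappa\Phi\log2$. Moreover, for $N$ as in Theorem 2, some grid with at most $N$ rounds has $\Gamma(\mathbf s)\le(1+o(1))\mathsf P_{\rm UGC}/(2N)$.*

See Appendix B for the proof.

## 5 Proofs

### 5.1 Proofs of the main results

Condition $\mathbf A$ on the event in Proposition 2. The conclusions of Propositions 1 and 3 still have probability $1-o(1)$.

In the *easy ensemble*, $G$ is a uniformly random function. In the *hard ensemble*, $G=G_2\circ G_1$, where $G_1$ and $G_2$ are independent uniformly random functions and the intermediate set has $2^{\lfloor\kappa/2\rfloor}$ elements. In the hard ensemble, $\varrho(G)\le2^{-\kappa/2}$.

By Lemma 1(c), a certifier can be simulated from $n\le2^{\ell+cd}$ evaluations of $G$ at distinct points. Until two of these points collide under $G_1$, the answers are independent and uniform in both ensembles. The two laws of the certifier's output are therefore within total variation distance

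$$
n^2\,2^{-\lfloor\kappa/2\rfloor}=o(1).\tag{4}
$$

**Proof of Theorem 1:** In the hard ensemble, validity and Proposition 2(a) force a cost above $cd$ with probability at least $1-\eta$. By (4), the same holds in the easy ensemble, up to $o(1)$. By Proposition 1 and averaging, some target satisfies both parts of the theorem. ∎

**Proof of Theorem 2:** Let $\mathcal F_d$ consist of the targets satisfying the conclusions of Propositions 1 and 3. In the hard ensemble, validity and Proposition 2(b) force $\widehat\varepsilon\ge(1-o(1))\kappa\Phi\log2/(2N)$ with probability at least $1-\eta$. Part (a) follows from (4) and averaging.

For part (b), draw a sample $Z$ and an order $\sigma$, and query the denoiser at each $Z_{S_j}$. The entropy of its answer for coordinate $\sigma(j+1)$ is an unbiased estimate of $\mathsf f_j$ with values in $[0,\log32]$. By Hoeffding's inequality, $O(d^2\log d)$ repetitions estimate all the $\mathsf f_j$ to within $1/(2d)$ with probability at least $1-1/d$.

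On this event, the plug-in estimate satisfies $|\widehat\Gamma-\Gamma|\le1$ for all grids. Return the minimizer of $\widehat\Gamma$ over grids with at most $N$ rounds, with $\widehat\varepsilon=\widehat\Gamma+1$. This certifier is valid by (1), and Proposition 3 bounds its report because $d/N\to\infty$. ∎

**Proof of Corollary 1:** Given $f$, choose $d=O(n)$ with $\kappa\ge n$, and draw $\mathbf A$ without conditioning. Let $G$ be a uniformly random affine map followed by $f$ on the first $n$ output bits. For regular $\mathbf A$, the proof of Lemma 1(c), Gaussian elimination and the explicit formula for $\lambda$ in Appendix A give a polynomial-size circuit for the denoiser, whose values are rational.

If $f$ is a permutation, then $G$ is pairwise uniform, so the returned cost is below $cd$ with probability at least $3/4-o(1)$. Otherwise $\varrho(G)\le1/100$, and this probability is at most $\eta+0.1\le0.35$. Repetition decides the problem. ∎

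### 5.2 Proof of Lemma 1

If $|S|\le2k_0$, then $S$ is $k_1$-independent, so the contribution of $g$ makes the payload on $S$ uniform given all other messages. The five layers on $S$ are then independent under each component. This proves part (a).

For part (b), we have $\omega(x)\le d^3P_0(x)/P_1(x)$, and we compare the two probabilities layer by layer.

- The label contributes a ratio of one, and the trigger contributes $\lambda(y_S)$.
- The key contributes $2^{\operatorname{rk}_{k_0}(S)-|S|}\le2^{-(|S|-k_0)_+}$, and the fuse contributes at most one.
- The payload contributes one if $|S|\le2k_0$. Otherwise $x$ determines $u$ and, under the guide, $\xi$. The ratio is then at most $2^{\operatorname{rk}_{k_1}(S)-\operatorname{rk}_{\mathsf D(u)}(S)}\le1$.

For part (c), a sample needs at most one value of $G$. A query with $|S|<2k_0$ involves only marginals on at most $2k_0$ coordinates, and so needs none. If $|S|\ge2k_0$, at most $2^\ell$ messages $\xi$ agree with the key of $x$. Only these contribute to the probability of $x$ or of any extension of $x$. ∎

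### 5.3 Proof of Proposition 1

#### 5.3.1 Main argument

Let $w=\lceil\log_2(32/\varepsilon)\rceil$. Call a grid *admissible* if it contains every integer within distance $w$ of $k_0$ or $k_1$, and

$$
s_1\ge k_0/2,\qquad s_{N-2}\le k_1+\kappa,\qquad |s_{N-1}-\tau d|\le d^{2/3}.\tag{5}
$$

The grid consisting of these integers together with $0$, $\lfloor\tau d\rfloor$ and $d$ is admissible. It has $4w+4\le4\log_2(1/\varepsilon)+28$ rounds.

For measures depending on $(\mathbf A,G)$, write $\mu\succeq\mu'$ if

$$
\mathbb E\Big[\mathbf 1\{\mathbf A\text{ is regular}\}\sum_z(\mu'(z)-\mu(z))_+\Big]=O(d^{-3}).
$$

This relation is transitive. We show that, uniformly over admissible grids,

$$
Q_{\mathbf s}\succeq(1-\varepsilon/4)P.\tag{6}
$$

**An idealized run:** Put $R=S_{s_{N-1}}$. Call $\sigma$ *good* if, for both $k\in\{k_0,k_1\}$, the set $S_{k-w}$ is $k$-independent and $S_{k+w}$ is $k$-spanning. Every fixed order is good with the same probability $\gamma$ over $\mathbf A$. By (3), we have $\gamma\ge1-4\cdot2^{-w}\ge1-\varepsilon/8$.

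Draw $\sigma,u,\xi,g$, discard the run unless $\sigma$ is good, and form a word as follows.

- The label and payload are those of the guide, and the fuse is uniform.
- The key equals $\operatorname{enc}(\xi)$ on $R$ and is uniform elsewhere.
- The trigger is drawn from $\beta$ on $R$. If $\pi(y_R)=0$, the run is discarded. Otherwise its remaining bits are drawn independently from their conditional marginals under $\pi$ given $y_R$.

Let $\widetilde Q$ be the resulting sub-probability law. The sub-probability law produced by the trigger step depends on $\sigma$ only through $I=R\cap\mathcal T$, and we denote it by $\mathsf m_I$. Conditionally on $I$, let $\mathsf k_I$ be the joint sub-probability law of the key and $G(\xi)$, where only the orders that are not good are discarded.

**Lemma 2 (The key is lost).** *For every $I\subseteq\mathcal T$, we have $\mathbb E\|\mathsf k_I-\gamma\operatorname{Unif}\|_1\le e^{-\tau^2d/2}$.*

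**Lemma 3 (Properties of the trigger).** *Let $y\sim\beta$.*

*(a) If $S$ is an independent uniform set of a given size in $[k_0/2,2\tau d]$, then $\lambda(y_S)\le d^{-5}$ except with probability $O(d^{-5})$.*

*(b) Let $\beta'$ be the product of the one-coordinate trigger marginals of $P$. For every $S$, we have $\beta'(y_S)\ge(1-o(1))\beta(y_S)$ except with probability $O(d^{-5})$.*

*(c) We have $\mathbb E_I\,\mathsf m_I\succeq(1-o(1))\pi$.*

See Section 5.3.2 and Appendix A, respectively, for the proofs.

**Comparison with the sampler:** Consider the following events in the idealized run.

1. The set $R$ is $k_2$-spanning, and $S_{s_{N-2}}\cup\{i\}$ is $k_2$-independent for every $i$.
2. The fuse on $R$ differs from $\operatorname{enc}(v)_R$ for every $v\in\mathbb F_2^{k_2}$.
3. The bound in Lemma 3(a) holds at $S_{s_1},\dots,S_{s_{N-2}}$, and that in Lemma 3(b) holds at $S_{s_1}$.

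The first fails with exponentially small probability by (3), and the second fails with probability at most $2^{k_2-|R|}$. The total expected mass of exceptions is therefore $O(d^{-4})$. Fix a good order and an idealized word for which all three events hold.

Suppose first that the initial $N-1$ rounds use the denoiser of $P_1$. A round with more than one coordinate lies in one of three ranges.

- Up to $k_0-w$, the label, key and payload bits are independent and uniform.
- Between $k_0+w$ and $k_1-w$, the label and key are determined, and the payload bits are independent and uniform.
- After $k_1+w$, all three layers are determined.

These three layers are thus sampled exactly, as is the product trigger. By event 1, every fuse bit is drawn uniformly. Hence these rounds reproduce the idealized law on $R$.

We now pass to the denoiser of $P$. In the first round, it differs from that of $P_1$ only in using $\beta'$ for $\beta$. In rounds $2,\dots,N-1$, Lemma 1(b) and event 3 give $\omega\le d^{-2}$. Each marginal is then at least $1-d^{-2}$ times the corresponding marginal of $P_1$. In total, we lose a factor of $1-o(1)$.

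In the last round, event 2 excludes the guide, so the denoiser is that of $P_0$. By event 1, the label and payload are determined. This round therefore performs exactly the idealized completion. We conclude that $Q_{\mathbf s}\succeq(1-o(1))\widetilde Q$.

Let $P_0'$ be the bulk law of the first four layers. We obtain

$$
Q_{\mathbf s}\succeq(1-o(1))\widetilde Q\overset{(i)}{\succeq}(1-o(1))\gamma\,P_0'\otimes\mathbb E_I\mathsf m_I\overset{(ii)}{\succeq}(1-o(1))\gamma P_0\overset{(iii)}{\succeq}(1-o(1))\gamma P.
$$

For step (i), note that given $I$, the idealized measure is built from the product of $\mathsf k_I$, $\mathsf m_I$ and the uniform laws of $u$, $g$ and the fuse. Lemma 2 lets us replace $\mathsf k_I$ by $\gamma\operatorname{Unif}$. Step (ii) is Lemma 3(c), and step (iii) uses $\operatorname{TV}(P,P_0)\le d^{-3}$. This proves (6).

**The Bernoulli schedule:** For $k\in\{k_0,k_1\}$, place reveal times throughout the interval $|t-k/d|\le C_\varepsilon/\sqrt d$, with spacing at most $\epsilon_d=\varepsilon/\{8d(4w+2)\}$. Add the times $\tau$ and $1$. This uses $O(\sqrt d)$ rounds.

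For large $C_\varepsilon$, Chebyshev's inequality shows that with probability at least $1-\varepsilon/8$, condition (5) holds and the counts at the ends of each interval enclose $[k-w,k+w]$. An integer $j$ in this range can then be missed only if the $j$th and $(j+1)$st uniform order statistics are within $\epsilon_d$ of each other. That event has probability at most $d\epsilon_d$.

The grid is thus admissible with probability at least $1-\varepsilon/4$. Averaging (6) gives $Q\succeq(1-\varepsilon/2)P$.

**From domination to KL error:** Let $Q$ be the output law of either schedule, and put $\rho=1-\varepsilon/2$. By Markov's inequality, $\sum_z(\rho P(z)-Q(z))_+\le d^{-5/2}$ with probability $1-o(1)$.

For $z$ in the support of $P$, each conditional probability used to generate $z$ is at least $P(z)\ge e^{-O(d)}$. Hence $\log(P/Q)\le B$ for some $B=O(d^2)$. Since $\log x\le(1+B)(1-1/x)$ for $1\le x\le e^B$, we find that

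$$
D_{\rm KL}(P\|Q)\le\log\frac1\rho+\frac{1+B}{\rho}\sum_z(\rho P(z)-Q(z))_+\le\log\frac1\rho+o(1)\le\varepsilon.\qquad∎
$$

#### 5.3.2 Proof of Lemma 2

All orders in this proof are conditioned on $R\cap\mathcal T=I$. The density of $\mathsf k_I$ with respect to the uniform law on $\mathbb F_2^d\times\mathbb F_2^{2\kappa}$ is

$$
\mathcal L(x,\theta)=\mathbb E_{\sigma,\xi}\big[\mathbf 1\{\sigma\text{ good}\}\;2^{|R|}\mathbf 1\{x_R=\operatorname{enc}(\xi)_R\}\;2^{2\kappa}\mathbf 1\{\theta=G(\xi)\}\big].
$$

Its mean over $\mathbf A$, $G$ and uniform $(x,\theta)$ is $\gamma$.

Take independent copies $(\sigma,\xi)$ and $(\sigma',\xi')$, and put $O=R\cap R'$. Pairwise uniformity gives $2^{2\kappa}\mathbb P_G(G(\xi)=G(\xi'))\le1+2^{2\kappa}\mathbf 1\{\xi=\xi'\}$. The two key codewords agree on $O$ with probability $2^{-\operatorname{rk}_{k_0}(O)}$. Consequently,

$$
\begin{aligned}
\mathbb E\mathcal L^2&\le\mathbb E\big[\mathbf 1\{\sigma,\sigma'\text{ good}\}\,2^{|O|-\operatorname{rk}_{k_0}(O)}\big]+2^{2\kappa-k_0}\,\mathbb E2^{|O|}\\
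&\le\mathbb P(\sigma,\sigma'\text{ good})+(1+2^{2\kappa})2^{-k_0}\,\mathbb E2^{|O|},
\end{aligned}
$$

where the second line uses (3).

Fix $\sigma$ and $\sigma'$. Given the columns in $O$, their goodness events are independent. Both events are invariant under the maps $(x,y)\mapsto(Bx,\,y+B'x)$ of $\mathbb F_2^{k_0}\times\mathbb F_2^{k_1-k_0}$ with $B$ invertible, applied to all the $a_i^{k_1}$. These maps preserve the uniform law, and act transitively on tuples whose first components are linearly independent.

Each conditional probability is therefore constant on the event that $O$ is $k_0$-independent, and so has variance at most $2^{|O|-k_0}$. By Cauchy–Schwarz, both orders are good with probability at most $\gamma^2+2^{|O|-k_0}$. Since $k_0=4\kappa$, it follows that

$$
\mathbb E(\mathcal L-\gamma)^2\le3\cdot4^{-\kappa}\,\mathbb E2^{|O|}.
$$

Finally, $2^{|O|}$ counts the subsets of $O$. A fixed $j$-set outside $\mathcal T$ lies in $R'$ with probability at most $\{|R|/(d-|\mathcal T|)\}^j$. Hence

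$$
\mathbb E2^{|O|}\le2^{|\mathcal T|}\Big(1+\frac{|R|}{d-|\mathcal T|}\Big)^{|R|}\le e^{(1+o(1))\tau^2d}.
$$

As $4^{-\kappa}\le e^{-2.7\tau^2d}$, the claim follows from Cauchy–Schwarz. ∎

### 5.4 Proof of Proposition 2

#### 5.4.1 Main argument

For $D\in\mathcal W$, let $\mathcal E_D$ be the set of words in the support of $P$ such that $\mathsf D(u)=D$ and bits $k_1+1,\dots,k_1+\kappa$ of the payload message lie outside $\mathcal R_G$. The guide never produces such a word, so

$$
P(\mathcal E_D)=(1-d^{-3})(1-\varrho(G))\,\nu(D).\tag{7}
$$

**Lemma 4 (Jumping over the threshold).** *There are nonnegative functions $\psi_b(D)$ and $\psi'(s,D,s')$ of $\mathbf A$ alone with the following properties. For regular $\mathbf A$, any $G$, and any grid with consecutive points $s<D\le s'$:*

*(a) If $0\le2b\le s'-D$, then $Q_{\mathbf s}(\mathcal E_D)\le\nu(D)\psi_b(D)$. Moreover, $\mathbb E\psi_b(D)\le3(3/4)^b+2\cdot2^{-\kappa}$.*

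*(b) If $s\ge k_1+\kappa$ and $D-s\ge\log_2d$, then $Q_{\mathbf s}(\mathcal E_D)\le\nu(D)\psi'(s,D,s')$. Moreover, $\mathbb E\psi'(s,D,s')\le7\cdot2^{D-s'}+3\cdot2^{-\kappa}$.*

See Section 5.4.2 for the proof.

By Markov's inequality, with probability at least $0.9$ the matrix is regular, $\sum_D\nu(D)\psi_{30}(D)\le0.1$, and each of the $O(d^3)$ functions in the lemma is at most $d^4$ times the stated bound on its mean. Fix such a matrix.

**Proof of part (a):** For a grid with $N$ rounds, at most $60N$ values of $D$ have a grid point in $[D,D+59]$. For these values, use Lemma 4(a) through the trivial bound (8) below, which gives $Q_{\mathbf s}(\mathcal E_D)\le\nu(D)$ apart from orders already charged to $\psi_{30}$. For the others, use Lemma 4(a) with $b=30$. Since $\nu\le2/\kappa$, we get

$$
Q_{\mathbf s}\Big(\bigcup_D\mathcal E_D\Big)\le\frac{120N}{\kappa}+0.1.
$$

This bound is affine in $N$, so it extends to schedules. At cost $cd$ it is below $0.3$, whereas (7) gives the same set probability above $0.98$. The KL claim follows from Pinsker's inequality.

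**Proof of part (b):** Apply the data processing inequality to the sets $\mathcal E_D$ and the complement of their union. By (7),

$$
D_{\rm KL}(P\|Q_{\mathbf s})\ge(1-o(1))\sum_D\nu(D)\log\frac{\nu(D)}{Q_{\mathbf s}(\mathcal E_D)}-2.
$$

Lemma 4(a) shows that each logarithm is at least $c'(s'-D)-O(\log d)$ for a universal $c'>0$. When Lemma 4(b) applies and $s'-D\le\kappa$, the coefficient $c'$ improves to $\log2$.

The rounds cut $\mathcal W$ into at most $N$ cells, of lengths $L_i$. Since $\Phi\le1$, we may assume that the KL error is at most $\kappa/N$. The weaker bound and the positivity of $\varphi$ then give $\sum_iL_i(L_i-1)=O(d^2/N)$. In particular, $\max_iL_i=o(d)$.

Discard the first and last cells, so that the remaining cells are entire rounds inside $\mathcal W$. Put $\widetilde L_i=(L_i-\lceil\log_2d\rceil)_+$, and let $\varphi_i$ be a value of $\varphi$ on the rescaled $i$th cell. The stronger bound and Cauchy–Schwarz yield

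$$
D_{\rm KL}(P\|Q_{\mathbf s})+O(\log d)\ge\frac{(1-o(1))\log2}{2\kappa}\sum_i\varphi_i\widetilde L_i^2\ge\frac{(1-o(1))\log2}{2\kappa N}\Big(\sum_i\sqrt{\varphi_i}\,\widetilde L_i\Big)^2.
$$

Because $N\log d=o(d)$, the last sum is $\kappa(\sqrt\Phi+o(1))$ by Riemann approximation, and the term $O(\log d)$ is negligible. ∎

#### 5.4.2 Proof of Lemma 4

Fix an order for which $S_{2k_0}$ is $k_0$-spanning. Let $\mathcal B_u$ be the event that the first $2k_0$ symbols form a possible state with label message $u$. The probability of generating any such state is a product of ratios of marginals on at most $2k_0$ coordinates. By Lemma 1(a), the disjoint events $\mathcal B_u$ are therefore equally likely. Thus

$$
\mathbb P(\mathcal B_u\mid\sigma)\le2^{-k_0},\qquad\text{and so}\qquad\mathbb P(\mathcal E_D\mid\sigma)\le\nu(D).\tag{8}
$$

The remaining orders are charged by including the term $\mathbb P_\sigma(S_{2k_0}\text{ is not }k_0\text{-spanning})/\nu(D)$ in both $\psi_b$ and $\psi'$. Its mean is $O(d\,2^{-k_0})\le2^{-\kappa}$. It now suffices to bound $\mathbb P(\mathcal E_D\mid\mathcal B_u,\sigma)$ when $\mathsf D(u)=D$.

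Let $x$ be the state after $s$ reveals. If $x$ is impossible, then $\mathcal E_D$ cannot occur. Otherwise there are three cases.

1. If $s<2k_0$, every payload bit in the next round is uniform, by Lemma 1(a).
2. If $s\ge2k_0$ and $P_1(x)=0$, the payload bit at $i$ is uniform whenever $a_i^D\notin\operatorname{span}_D(S_s)$.
3. If $s\ge2k_0$ and $P_1(x)>0$, Lemma 1(b) gives $d\,\omega(x)\le2^{-\kappa}$. At this cost in total variation, the round uses the denoiser of $P_1$, with $u$ and $\xi$ known. The payload bit at $i$ is then uniform whenever $a_i^{k_1}\notin\operatorname{span}_{k_1}(S_s)$. If $S_s$ is $k_1$-spanning, the payload on $S_{s'}$ agrees with a payload of the guide. This excludes $\mathcal E_D$ whenever $S_{s'}$ is $D$-spanning.

**Proof of part (a):** Let $H_0=\operatorname{span}_D(S_{D-1})$. Let $H_1$ be the largest proper subspace of $\mathbb F_2^{k_1}$ in the chain $(\operatorname{span}_{k_1}(S_j))_{0\le j<D}$. Among the $b$ coordinates $i\in S_{D+2b}\setminus S_{D+b}$, let $n_0$ count those with $a_i^D\notin H_0$, and let $n_1$ count those with $a_i^{k_1}\notin H_1$.

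If $S_{D+b}$ is $D$-spanning, the event $\mathcal E_D$ prescribes the payload at these $b$ coordinates as a function of the first $D+b$ symbols. Symbols in a round are drawn independently. In all three cases, the conditional probability of $\mathcal E_D$ is therefore at most

$$
\mathbf 1\{S_{D+b}\text{ is not }D\text{-spanning}\}+2^{-n_0}+2^{-n_1}+2^{-\kappa}.
$$

This expression depends on neither $G$ nor the grid, and its average over $\sigma$ completes the definition of $\psi_b$. Both subspaces are proper and are determined by earlier columns, so $\mathbb E2^{-n_0}$ and $\mathbb E2^{-n_1}$ are at most $(3/4)^b$. Together with (3), this gives the stated mean.

**Proof of part (b):** Case 1 cannot occur. Case 3 contributes at most

$$
2^{-\kappa}+\mathbf 1\{S_s\text{ is not }k_1\text{-spanning}\}+\mathbf 1\{S_{s'}\text{ is not }D\text{-spanning}\},
$$

whose mean is at most $2\cdot2^{-\kappa}+2^{D-s'}$.

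In case 2, let $n$ count the coordinates of the round with $a_i^D\notin\operatorname{span}_D(S_s)$. There are $2^{D-\operatorname{rk}_D(S_s)}$ payloads consistent with $x$, and each is matched with probability at most $2^{-n}$. Conditioning on the first $s$ columns and using (3), we obtain

$$
\mathbb E\,2^{D-\operatorname{rk}_D(S_s)-n}\le(1+2^{D-s})\Big(\frac{1+2^{s-D}}2\Big)^{s'-s}\le6\cdot2^{D-s'},
$$

since $2^{s-D}\le1/d$. Adding these contributions and averaging over $\sigma$ completes the definition of $\psi'$. ∎

## 6 Discussion

The path error behind UGC can overstate the required number of rounds by a factor of order $d$. We have shown that a certificate may be unable to recover any of this loss without exponentially many queries. On the targets constructed here, the fine-partition complexity gives the certifiable error to leading order.

Several qualifications are in order. The results are worst-case and asymptotic, and the constants are very large. Structural assumptions, such as the symmetry used in [Wu26], can permit better certificates. The short schedule also relies on the denoiser being accurate at states of very small target probability, which training need not ensure.

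Two extensions remain open. Our schedules are chosen before sampling, as in [Wai26], and a sampler that adapts its step sizes to the label would escape Proposition 2. In addition, when both the certifier and its benchmark are restricted to Bernoulli schedules, Theorem 1 gives a loss of order $\sqrt d$, and we do not know whether that order is optimal.

## Appendix A. Proof of Lemma 3

Recall that $|\mathcal T|=O(d^{1/4}\log d)$. If $S$ is a uniform set of size $td$, with $t\in[2\tau^2,2\tau]$, then uniformly in $I\subseteq\mathcal T$,

$$
\mathbb P(S\cap\mathcal T=I)=\big(1+O(|\mathcal T|^2/d)\big)\,t^{|I|}(1-t)^{|\mathcal T|-|I|}.
$$

Changing $t$ by at most $d^{-1/3}$ changes the right side by a factor of $1+o(1)$. We may therefore include coordinates in $I$ independently, with probability $t$ in part (a) and $\tau$ in part (c). The groups are then independent.

For one group with blocks $T_1,\dots,T_M$, put

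$$
\Delta_a=|I\cap T_a|,\qquad\lambda_a=p^{-\Delta_a}\,\mathbf 1\{y_i=1\text{ for all }i\in I\cap T_a\}.
$$

The ratio $\lambda$ is the product over groups of $M^{-1}\sum_a\lambda_a$.

**Proof of part (a):** Let $\alpha=1-\tau/4$, so that $p^{1-\alpha}=1/2$. Subadditivity of $x\mapsto x^\alpha$ gives

$$
\mathbb E\Big(\frac1M\sum_a\lambda_a\Big)^\alpha\le M^{1-\alpha}(1-t/2)^m\le e^{\tau^2m/2}e^{-\tau^2m}.
$$

Hence $\mathbb E\lambda^\alpha\le e^{-J\tau^2m/2}=O(d^{-10})$, and Markov's inequality applies.

**Proof of part (b):** The ratio $\beta'(y_S)/\beta(y_S)$ equals $\prod_{i\in S\cap\mathcal T}(1+\zeta_i)$, where the $\zeta_i$ are independent, centered and bounded by $1/(pM)$. Its logarithm is at least $\sum_i\zeta_i-O(m/M)$. By Hoeffding's inequality, $\sum_i\zeta_i\ge-M^{-1/4}$ except with probability $\exp(-\Omega(\sqrt M/m))$.

**Proof of part (c):** Since $J$ is constant, it suffices to treat one group. Let $\pi_a$ be the product law with block $a$ set to ones, so that $\pi=M^{-1}\sum_a\pi_a$. The posterior weight of block $b$ is $r_b=\lambda_b/\sum_a\lambda_a$.

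Realize the completion by marking every coordinate of each $T_b$ independently with probability $r_b$. An unrevealed coordinate is set to one if it is marked, and is drawn from $\operatorname{Ber}(p)$ otherwise. The events that the marked set equals $T_a$ are disjoint, and on the $a$th event the completion has law $\pi_a$. When $\lambda_a>0$, this event has probability

$$
r_a^m\prod_{b\ne a}(1-r_b)^m\ge r_a^{2m}\ge\exp\Big(-2m\sum_{b\ne a}\lambda_b/\lambda_a\Big).
$$

Using $\beta(y_I)\mathbf 1\{\lambda_a>0\}=p^{\Delta_a}\pi_a(y_I)$, we obtain

$$
\mathbb E_I\mathsf m_I(y)\ge\sum_a\pi_a(y)F_a(y),\qquad F_a(y)=\sum_{j=0}^m\mathbb P(\Delta_a=j)\,p^j\prod_{b\ne a}\{1-e_j(y_{T_b})\},\tag{9}
$$

where $e_j(y_{T_b})=\mathbb E_I[1-\exp(-2mp^j\lambda_b)]$. Let $\bar F=\mathbb E_{\pi_a}F_a$, which does not depend on $a$. We show that $M\bar F\ge1-o(1)$, and that $F_a$ is rarely much smaller than $\bar F$.

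*The mean.* Summing the right side of (9) over $y$ gives

$$
M\bar F=\mathbb E\sum_{a:\lambda_a>0}\exp\Big(-2m\sum_{b\ne a}\lambda_b/\lambda_a\Big),\qquad y_I\sim\beta.
$$

The number of blocks with $\lambda_a>0$ is $\operatorname{Bin}(M,\varsigma)$, with mean $\log m+o(1)$. It lies in $[1,\log^2m]$ with probability $1-o(1)$.

Given this set of blocks, their counts $\Delta_a$ are independent $\operatorname{Bin}(m,\tau p/(1-\tau+\tau p))$ variables, whose atoms are $O(m^{-1/2})$. With probability $1-O(m^{-1/4}\log^4m)$, any two of them differ by at least $m^{1/4}$. The block with the largest count then contributes at least $\exp(-2m\,p^{m^{1/4}}\log^2m)=1-o(1)$. Thus $M\bar F\ge1-o(1)$.

*Concentration.* Let $y\sim\pi_a$. Except with probability $M2^mp^{m/2}\le d^{-5}$, every block $b\ne a$ has at least $m/2$ zeros. Since $\lambda_b>0$ requires that $I$ avoid these zeros, we then have $e_j(y_{T_b})\le\chi:=e^{-\tau m/2}=O(d^{-1/16})$.

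Put $\bar e_j=\mathbb E_\beta e_j\le\varsigma$, so that $(M-1)\bar e_j\le\log m$. Apply Bernstein's inequality to the independent variables $\min\{e_j(y_{T_b}),\chi\}$, whose variances sum to at most $\chi\log m$. Except with probability $O(d^{-5})$, we find that

$$
\sum_{b\ne a}e_j(y_{T_b})\le(M-1)\bar e_j+1/m\qquad\text{for all }j\le m.
$$

Since $1-x\ge e^{-(1+\chi)x}$ on $[0,\chi]$, each product in (9) is then at least $(1-o(1))(1-\bar e_j)^{M-1}$. Hence $F_a\ge(1-o(1))\bar F\ge(1-o(1))/M$ outside a set of $\pi_a$-measure $O(d^{-5})$. Substituting into (9) proves the claim. ∎

## Appendix B. Proof of Proposition 3

**The information profile:** Let $w'=\lceil3\log_2d\rceil$ and $D\sim\nu$. We claim that

$$
\mathsf f_0-\mathsf f_j=\log2\,\big\{\mathbb P(D\le j)+\mathbf 1(j\ge k_0)\big\}+\epsilon_j,\tag{10}
$$

where $\epsilon_j=O(\log d/d)$ if $|j-k_0|>w'$, and $\epsilon_j=O(1)$ otherwise.

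Removing the guide changes every subset entropy by $O(d^{-2})$, so we may work under $P_0$. The key and fuse then contribute nothing to (10). The trigger bits $Y_i$ are independent given the chosen blocks, so their contribution lies between zero and

$$
\frac1d\sum_i\operatorname{Info}(Y_i;\text{chosen blocks})\le\frac{Jm\log(1/p)}d=O(\log d/d).
$$

By (3) and Markov's inequality, with probability $1-o(1)$ over $\mathbf A$, all but a fraction $1/d$ of orders have the following property: for every $k\in[k_0,k_2]$, the set $S_{k-w'}$ is $k$-independent and $S_{k+w'}$ is $k$-spanning.

Consider such an order. When $j<k_0-w'$, the next label and payload bits are independent and uniform. When $j>k_0+w'$, the label is determined. The next payload bit is then uniform if $j<D-w'$, and determined if $j\ge D+w'$. Since $\nu=O(1/d)$, the claim (10) follows.

**The fine-partition complexity:** Substitute (10) into (2) and differentiate. This splits $\mathsf h'/d$ into three terms.

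The first term is $\log2\cdot\mathbb E[(d-1)\nu(1+\operatorname{Bin}(d-2,t))]$. It is bounded, and converges for almost every $t$ to

$$
\frac{\log2}{2\tau^2}\,\varphi\Big(\frac{t-\tau/2-2\tau^2}{2\tau^2}\Big),
$$

where $\varphi$ is extended by zero. The integral of its square root therefore tends to $\sqrt{2\tau^2\Phi\log2}$.

The second term is $\log2$ times a beta density that concentrates at one point. The integral of its square root tends to zero by Cauchy–Schwarz.

For the third term, the $j$th Bernstein basis polynomial is unimodal, with maximum $O(\sqrt{d/\{(j+1)(d-j)\}})$. Its total variation has the same order. The third term thus has $L^1$ norm $O(\log d/\sqrt d)$.

Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we conclude that $\mathsf P_{\rm UGC}=(1+o(1))\kappa\Phi\log2$.

**The path error:** Take a grid containing all integers within $w'+1$ of $k_0$. Use the remaining $N-O(\log d)=(1-o(1))N$ points to divide $\mathcal W$ into rounds of equal $\sqrt\varphi$-mass, up to rounding. Let $L_i$ be their lengths, and let $\varphi_i$ be a value of $\varphi$ on the rescaled $i$th round. Since $N=o(d)$, we have $L_i\sqrt{\varphi_i}=(1+o(1))\kappa\sqrt\Phi/N$ uniformly.

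Writing $s'(D)$ for the first grid point at or after $D$, equations (1) and (10) give

$$
\Gamma(\mathbf s)=\log2\cdot\mathbb E[s'(D)-D]+O(\log d)\le\frac{(1+o(1))\log2}{2\kappa}\sum_i\varphi_iL_i^2+O(\log d)=(1+o(1))\frac{\kappa\Phi\log2}{2N}.\qquad∎
$$
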